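# Tight Bounds on the Anonymity of Gossiping in Expanders of Any Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A gossip protocol hides its source if a coalition of $f$ *curious* nodes learns little about where the dissemination started. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych proved that cobra walks and Dandelion provide $\varepsilon$-*differential privacy* on expanders, and that their bound is tight on near-Ramanujan graphs of polynomial degree. On bounded-degree expanders of size $n$, however, that bound has an extra term of order $\log n$, even with a single curious node. This paper removes the loss, for both worst-case and randomly placed curious nodes. In particular, a random walk on a $d$-regular expander achieves $\varepsilon\le\ln(f+1)+O(f/d)$ whatever the size of the graph, while no protocol goes below $\ln(f-1)$. We prove matching lower bounds for cobra walks and Dandelion on bounded-degree expanders and on near-Ramanujan graphs of any degree. We also dispense with the earlier condition linking the expansion to the density of curious nodes: against a worst-case adversary, our guarantees extend to every $f$ below the vertex connectivity, beyond which privacy is impossible.

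## 1 Introduction

In a gossip protocol, nodes relay a message to randomly chosen neighbors until the whole network has received it. An observer who controls a few nodes sees only part of this process, so the source enjoys some anonymity without any cryptography. Bellet, Guerraoui and Hendrikx [1] measured this anonymity with differential privacy (DP) on complete graphs. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [6] extended the analysis to expanders.

To state their main theorem, consider a $(d,\lambda)$-expander with $n$ nodes, of which $f$ are curious. Let $\alpha$ bound the fraction of curious nodes in a neighborhood, let $\rho$ be the parameter of the protocol, and set $q=f+\rho(n-f)$. If $\lambda<1-\alpha$, then [6, Theorem 8] gives $\varepsilon$-DP for cobra walks and Dandelion with
$$
\varepsilon=\ln q+2\tilde T\ln\frac1{1-\alpha}+\tilde T\ln\frac1{1-\rho}+\ln\frac{24}{1-\lambda}, \tag{1}
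$$
for an explicit $\tilde T\ge 2+2\ln n/\ln(1/\lambda)$. The factor $\tilde T$ is bounded only if $\lambda$ is polynomially small, which requires polynomial degree. Peer-to-peer networks are much sparser. At bounded degree, the second term of (1) inflates $e^\varepsilon$ by a power of $n$. This leads to the following question.

<p align="center"><i>How much anonymity does gossiping provide on an expander that is not dense?</i></p>

### 1.1 Main results

Let $p=q/n$ and $T=1+\ln(n/d)/\ln(1/\lambda)$, so that $T\le\tilde T$. In this overview, constants depend on the margins by which the hypotheses hold.

**Privacy limits.** On a $d$-regular graph, every protocol has $\varepsilon\ge\ln f+\Omega(\frac fn\log_d n)-O(1)$ (Section 4). The second term is new.

**Privacy guarantees.** Under the hypothesis of [6], we replace (1) with
$$
\varepsilon=\ln(q+1)+O\Big(\alpha+T\ln\frac1{1-p}\Big)
$$
(Section 5). The local density $\alpha$ is no longer multiplied by the mixing time. We then drop the hypothesis $\lambda<1-\alpha$. We do so at all degrees for the worst-case adversary, and at bounded or at least logarithmic degree for the average-case adversary.

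**Dissemination time vs. privacy trade-off.** On bounded-degree expanders and on near-Ramanujan graphs, the best $\varepsilon$ for cobra walks and Dandelion is $\ln q+\Theta(p\log_d n)\pm O(1)$ (Section 7). This extends the tight analysis of [6] from polynomial degree to all degrees.

### 1.2 Technical challenges & proof techniques

As in [6], we reduce each protocol to a random walk that dies upon meeting a curious node, and we study the first eigenvector of its transition matrix. The bound (1) charges this walk a risk $\alpha$ at every step until it mixes. We must show that this risk is in effect paid only a constant number of times, from every starting node.

**Step I: From survival to privacy.** We bound $\varepsilon$ in terms of the extreme coordinates of the eigenvector, and compare these coordinates with survival probabilities. The error of this comparison scales with $\sqrt{f/d}$ and does not involve $n$. This settles the worst case.

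**Step II: Survival among random curious nodes.** A random coalition can be far larger than $d$. We show that the probability of standing on it at step $t$ is $O(f/n)$ plus a term that decays geometrically in $t$, simultaneously for all starting nodes.

### 1.3 Related work

**Anonymity of gossiping.** To our knowledge, (1) is the best previous guarantee in this model on non-complete graphs. We take from [6] the model, the reduction to a dying walk, the use of a rank-one approximation, and the events tested in the lower bounds. Huang, Jin and Dai [8] prove lower bounds against an adversary that overhears each message with some probability. Egger et al. [5] study a different notion of source anonymity for random-walk learning. Our lower bound for cobra walks uses the dual process of Cooper, Radzik and Rivera [4] and their one-step growth estimate.

**Eigenvectors of perturbed regular graphs.** The closest estimate to ours is [6, Lemma 26]. At bounded degree, it controls the coordinates of the first eigenvector within a factor polynomial in $n$. For the deletion of one edge from a bounded-degree expander, Zhang [10] also obtains a polynomial factor. For the deletion of up to $n^{1-\Omega(1)}$ random nodes, we obtain a constant factor whenever the graph stays connected.

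## 2 Preliminaries

Throughout, $\delta\in(0,1)$ is a fixed margin. The letter $C$ denotes a positive constant that depends only on $\delta$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for an all-one vector, $e_u$ for a coordinate vector, and $M[U]$ for a principal submatrix.

### 2.1 Graph theoretical terminology

Let $G=(V,E)$ be a simple connected graph with $n$ nodes and vertex connectivity $\kappa(G)$. Except in Theorem 2, $G$ is $d$-regular with $d\ge3$. Let $P$ be the transition matrix of the random walk on $G$. For $\lambda\in(0,1)$, we call $G$ a *$(d,\lambda)$-expander* if every eigenvalue of $P$ but the first lies in $[-\lambda,\lambda]$.

We use two length scales. The first is
$$T=1+\frac{\ln(n/d)}{\ln(1/\lambda)}.$$
The second is the largest integer $R$ such that every ball of radius $R-1$ has at most $n/2$ nodes. In a $d$-regular graph such a ball has at most $(d^R-1)/(d-1)$ nodes, so $R\ge\lfloor\log_d n\rfloor\ge\frac12\log_d n$.

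### 2.2 Gossip protocols

Time proceeds in rounds. Initially only the source is active. Active nodes may send the gossip to neighbors or to themselves, and the recipients are the active nodes of the next round. A protocol must eventually inform every node, with probability one. Fix $\rho\in[0,1)$.

**Cobra walk.** In a $(1+\rho)$-cobra walk [4], each active node independently sends two messages with probability $\rho$ (it *branches*), and one message otherwise. Each message goes to an independent uniform neighbor.

**Dandelion.** The $\rho$-Dandelion protocol [2], as modeled in [6], starts with an *anonymity phase* in which the gossip follows a random walk. Before each round, this phase ends with probability $\rho$. From then on, active nodes send to all their neighbors.

For $\rho=0$, both protocols are the simple random walk.

## 3 Mathematical framework for source anonymity

We use the framework of [6]. A set $F$ of $f$ nodes is curious, where $1\le f\le n-2$, and the source lies in $U=V\setminus F$. The execution does not depend on $F$. The adversary sees, round by round, all messages with an endpoint in $F$, starting from the first round that contains one. It does not know how many rounds came before. For Dandelion it also sees the phase of these rounds. We write $\mathbb P_u$ for probabilities when the source is $u$.

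**Definition 1 (Differential privacy).** Let $\varepsilon(F)\in[0,\infty]$ be the least $\varepsilon$ such that $\mathbb P_v[\sigma]\le e^{\varepsilon}\mathbb P_u[\sigma]$ for all $u,v\in U$ and all events $\sigma$ determined by the observation. A protocol is $\varepsilon$-DP against a *worst-case* adversary if $\varepsilon(F)\le\varepsilon$ for every $F$ of size $f$. It is $\varepsilon$-DP against an *average-case* adversary if this holds with probability at least $1-1/n$ for a uniformly random $F$ of size $f$.

The first property implies the second. If the induced subgraph $G[U]$ is disconnected, then $\varepsilon(F)=\infty$ for every protocol, since the first observed sender reveals the component of the source. We set
$$\beta=f/n,\qquad z=1-\rho,\qquad q=f+\rho(n-f),\qquad p=q/n,$$
so that $1-p=z(1-\beta)$.

## 4 Fundamental limits of source anonymity: lower bound on $\varepsilon$

By [6, Theorem 5], every protocol has $\varepsilon\ge\ln(f-1)$, and none has finite $\varepsilon$ against a worst-case adversary when $f\ge\kappa(G)$. We add a term that accounts for distances in the graph.

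**Theorem 2.** *Let $G$ be any connected graph and let $2\le f\le(1-\delta)n$. If a gossip protocol is $\varepsilon$-DP against either adversary, then*
$$\varepsilon\ge\ln f+R\ln\frac1{1-\beta}-C.$$

*Proof sketch.* A source is itself the first observed sender with probability about $\beta$ or more. Privacy therefore forces a typical distant node to be the first observed sender with probability about $e^{-\varepsilon}\beta$ or more. There are at least $n/2$ distant nodes, yet the gossip travels distance $R$ unobserved with probability at most $(1-\beta)^R$. Appendix B has the full proof. ∎

## 5 Privacy guarantees: upper bound on $\varepsilon$

Full proofs for this section are in Appendix C.

### 5.1 Adversarial density

Let $r(u)$ be the fraction of the neighbors of $u$ that are curious. The *adversarial density* [6] is $\alpha_F=\max_{u\in U}r(u)$. It satisfies $1/d\le\alpha_F\le f/d$. Write $\mathrm{KL}(a\|\beta)=a\ln\frac a\beta+(1-a)\ln\frac{1-a}{1-\beta}$.

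**Definition 3.** A number $\alpha\in(\beta,1)$ is *admissible* if $d\cdot\mathrm{KL}(\alpha\|\beta)\ge2\ln n$.

In the average case, (1) uses the values of $\alpha$ from [6, Lemma 7]. The proof of that lemma checks exactly this inequality, so those values are admissible whenever they are below $1$.

### 5.2 General upper bound on $\varepsilon$

**Theorem 4 (Main theorem).** *Consider a $(1+\rho)$-cobra walk or $\rho$-Dandelion on a $(d,\lambda)$-expander. Let $\alpha=f/d$ (resp. let $\alpha$ be admissible), and suppose that $\lambda\le1-\alpha-\delta$. Then the protocol is $\varepsilon$-DP against a worst-case (resp. average-case) adversary with*
$$\varepsilon=\ln(q+1)+C\alpha+CT\ln\frac1{1-p}.$$
*For the worst-case adversary, $p$ can be replaced by $\rho$ in the last term.*

Every instance covered by (1) is covered here, with $\delta=1-\alpha-\lambda$. For the random walk, the best worst-case parameter satisfies
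$$\ln(f-1)\le\varepsilon\le\ln(f+1)+Cf/d .$$
So when $f\to\infty$ and $f=o(d)$, the random walk is optimal among all protocols up to an additive $o(1)$.

### 5.3 Beyond the spectral condition

The next theorem assumes no relation between $\lambda$ and the adversarial density.

**Theorem 5.** *Consider either protocol on a $(d,\lambda)$-expander, with $\lambda\le1-\delta$ and $\rho\le1-\delta$.*

*(a) If $f<\kappa(G)$, the protocol is $\varepsilon$-DP against a worst-case adversary with*
$$\varepsilon=\ln(q+1)+C\,\frac{f\ln(2f)}{d-f}+C\rho T.$$

*(b) Let $d\le1/\delta$ and $f\le n^{1-\delta}$. With probability at least $1-n^{-2}$ over a uniform $F$, either $G[U]$ is disconnected or $\varepsilon(F)\le\ln q+C(1+pT)$.*

*(c) If $d\ge C\ln n$ and $f\le(1-\delta)n$, the protocol is $\varepsilon$-DP against an average-case adversary with $\varepsilon=\ln q+C(1+pT)$.*

The connectivity conditions in (a) and (b) are necessary for every protocol. Remark 15 shows that the middle term of (a) is attained for $f=d-2$, and that the restriction on $f$ in (b) is needed. Table 1 compares the bounds.

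| Setting | Adversary | From (1) | This paper |
|---|---|---|---|
| Fixed $d,\lambda$; $f<(1-\lambda)d$ | worst | $\Theta(\log n)$ | $O(1)$ |
| $\lambda=\Theta(d^{-1/2})$, large $d$; $f=d/2$ | worst | $\Theta(\log_d n)$ | $O(1)$ |
| $\lambda=1/2$, any $d$; $f=d/4$ | worst | $\Theta(\log n)$ | $O(1)$ |
| $(1-\lambda)d\le f<\kappa(G)$ | worst | no bound | $O\big(\frac{f\log 2f}{d-f}\big)$ |
| Fixed $d,\lambda$; $f\le n^{1-\delta}$ | average | $\Omega(\log n)$ or no bound | $O(1)$ if $G[U]$ is connected |
| $d\ge C\ln n$; $1-\lambda\le\beta\le1-\delta$ | average | no bound | $O(T)$ |

**Table 1.** Guaranteed value of $\varepsilon-\ln f$ for the random walk.

## 6 Proof sketch for Theorem 4

### 6.1 Step I: from survival to privacy

Let $Q=P[U]$ and $g=\sum_{t\ge0}z^tQ^t$. The reduction of [6] bounds $e^{\varepsilon(F)}$ by the largest ratio $g(w,w)/g(u,w)$. Let $\mu$ be the first eigenvalue of $Q$, and let $\psi$ be the projection of $\mathbf 1$ on its eigenspace. If $\psi$ is close to $\mathbf 1$ in every coordinate, this ratio is at most about $q+1$, times the cost of surviving $O(T)$ steps at rate $z\mu$ (Lemma 11).

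The probability that a random walk from $u$ avoids $F$ for $t$ steps is $s_t(u)=(Q^t\mathbf 1)(u)$. Because $(I-Q)\mathbf 1=r$, the norm of $\mathbf 1-\psi$ is controlled by $f$ and not by $n$. This gives
$$|s_t(u)-\mu^t\psi(u)|=O\big(\lambda^{t-1}\sqrt{\alpha_Ff/d}\big)$$
(Lemma 10). In the worst case $f\le d$, so a constant $t$ already yields $|\ln\psi|=O(\alpha)$.

### 6.2 Step II: survival among random curious nodes

In the average case we need $t$ of order $T$, and the estimate $s_t\ge(1-\alpha_F)^t$ is too weak. We use it only for a constant number of steps. For later steps we prove that $P^j(u,F)\le9\beta+O(\alpha\theta^j)$, with $\theta$ slightly above $\lambda$ (Lemma 14). Since $\theta<1-\alpha_F$, the geometric terms remove only a small part of the surviving mass. Hence $s_t\ge e^{-O(\alpha+\beta t)}$ (Lemma 13).

## 7 Trade-off: dissemination time vs. privacy

Both $\ln q$ and a term linear in $p$ are needed in Theorem 4. The lower bounds of order $\ln q$ in [6] assume a near-Ramanujan graph with $d=n^{\Omega(1)}$, and for cobra walks also $f=n^{\Omega(1)}$. The next theorem, proved in Appendix D, needs none of these assumptions.

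**Theorem 6.** *Consider either protocol on a $(d,\lambda)$-expander with $\lambda\le1-\delta$ and $2\le f\le(1-\delta)n$. If it is $\varepsilon$-DP against either adversary, then*
$$\varepsilon\ge\ln q+pR/C-C.$$

**Corollary 7.** *In the setting of Theorem 4, suppose also that $f\ge2$, $\rho\le1-\delta$ and $\lambda\le d^{-\delta}$. Then the least $\varepsilon$ for which the protocol is $\varepsilon$-DP satisfies*
$$\ln q+\frac{p\log_d n}{C}-C\ \le\ \varepsilon\ \le\ \ln q+Cp\log_d n+C .$$

*Proof.* Here $T\le C\log_d n$ and $R\ge\frac12\log_d n$. Also $1-p\ge\delta^2$, so $\ln\frac1{1-p}\le Cp$. Apply Theorems 4 and 6. ∎

For a suitable $\delta$, the condition $\lambda\le d^{-\delta}$ holds for every bounded-degree expander family and every near-Ramanujan expander family, that is, one with $\lambda=O(d^{-1/2})$. On these graphs, $\varepsilon=\ln q\pm O(1)$ holds exactly when $p\log_d n=O(1)$.

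For $\rho=\Omega(1/n)$, Dandelion has expected dissemination time $\Theta(1/\rho+\operatorname{diam}G)$ [6, Appendix D]. In the setting of Corollary 7 the diameter is $O(\log_d n)$. So for $f/n\le\rho\le1/\log_d n$, the product of $e^\varepsilon$ and the dissemination time is $\Theta(n)$, at every degree.

## 8 Summary & future directions

We determined the source anonymity of cobra walks and Dandelion on sparse expanders, and extended the worst-case guarantees up to the vertex connectivity.

Three points remain open. First, our constants are not optimized and grow quickly as $\delta\to0$, so (1) can be numerically smaller for small graphs or small margins. Second, for large degree and weak expansion, $T$ can be much larger than $R$, and then the terms $pT$ and $pR$ do not match. Third, for the average-case adversary at degrees between constant and logarithmic, we still need the spectral condition.

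## A Additional preliminaries

### A.1 Sampling without replacement

**Lemma 8 (Known inequalities).**

*(a) [3, 7] For uniform $F$, any node $u$ and $a\in(\beta,1)$, we have $\mathbb P[r(u)\ge a]\le e^{-d\,\mathrm{KL}(a\|\beta)}$. Moreover, $\mathrm{KL}(a\|\beta)\ge2(a-\beta)^2$.*

*(b) [7, Theorem 4] Let $S$ and $S'$ be the sums of equally many uniform samples from a finite family of reals, drawn without and with replacement respectively. Then $\mathbb Ee^{S}\le\mathbb Ee^{S'}$.*

*(c) [9, Theorem 2.2] Let $S$ be the sum of a fixed number of uniform samples, drawn without replacement from a finite family of positive semidefinite $n\times n$ matrices of norm at most $L$. Let $m=\|\mathbb ES\|$. Then for $\eta>0$,*
$$\mathbb P[\|S\|\ge m+\eta]\le n\exp\Big(-\frac{\eta^2}{(2m+\eta)L}\Big).$$

The form in (c) follows from the cited one by $(1+x)\ln(1+x)-x\ge x^2/(2+x)$.

### A.2 Spectral facts

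Let $B=P-\mathbf 1\mathbf 1^\top/n$. Then $\|B\|\le\lambda$ and $\|Be_u\|^2\le1/d$. Hence
$$|P^t(u,x)-1/n|\le\min\{\lambda^t,\ \lambda^{t-2}/d\}\qquad(t\ge2). \tag{2}$$

The matrix $Q=P[U]$ is $B[U]$ plus a positive semidefinite matrix of rank one. By interlacing, all its eigenvalues except the first, $\mu$, have absolute value at most $\|B[U]\|\le\lambda$. Furthermore,
$$\max\Big\{1-\alpha_F,\ 1-\frac f{n-f}\Big\}\le\mu\le1-(1-\lambda)\beta. \tag{3}$$
For the lower bound, take the Rayleigh quotient of $\mathbf 1$ and use $\sum_{u\in U}r(u)\le f$. For the upper bound, a unit vector $x$ supported on $U$ satisfies
$$x^\top Px\le\lambda+(1-\lambda)\langle x,\mathbf 1\rangle^2/n\le\lambda+(1-\lambda)(1-\beta).$$
Since $\mu\ge0$, (3) also gives $1-\mu\le2\beta$. Finally, by concavity,
$$\ln(1+\delta/\lambda)\ge\delta\ln(1+1/\lambda)\ge\delta\max\{\ln2,\ln(1/\lambda)\}. \tag{4}$$

## B Fundamental limits: proof of Theorem 2

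It suffices to treat the average-case adversary. Since $\varepsilon\ge0$, we may assume that $n$ is large in terms of $\delta$.

**(i) The test.** Fix an order on $V$. Let $\sigma_v$ be the event that $v$ is the least sender seen in the first observed round. These events are disjoint. In an execution from $v$, let $y_v$ be the first other node to be informed, with ties broken by the order. If $v\in U$ and $y_v\in F$, then $\sigma_v$ occurs. So whenever $\varepsilon(F)\le\varepsilon$,
$$\sum_{\substack{u,v\in U\\ \operatorname{dist}(u,v)\ge R}}\mathbb P_v[y_v\in F]\ \le\ e^\varepsilon\sum_{\substack{u,v\in U\\ \operatorname{dist}(u,v)\ge R}}\mathbb P_u[\sigma_v]. \tag{5}$$
We multiply (5) by the indicator of $\varepsilon(F)\le\varepsilon$ and average over $F$.

**(ii) Left-hand side.** For distinct nodes $u,v,y$, the event $\{u,v\in U,\ y\in F\}$ has probability
$$\pi=\frac{f(n-f)(n-f-1)}{n(n-1)(n-2)}\ge\beta(1-\beta)^2\Big(1-\frac1{\delta n}\Big).$$
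For large $n$ we have $n\pi\ge3/2$, as one checks separately for $2\le f\le\sqrt n$ and for $f>\sqrt n$. So this event and $\varepsilon(F)\le\varepsilon$ hold together with probability at least $\pi-1/n\ge\pi/3\ge\delta^2\beta/4$.

For each $v$ and each value $y$ of $y_v$, at least $n/2-1\ge n/4$ nodes $u\neq y$ lie at distance at least $R$ from $v$. The averaged left-hand side is therefore at least $\delta^2nf/16$.

**(iii) Right-hand side.** In an execution from $u$, consider the nodes informed by the time the gossip first reaches distance $R$. This set has more than $R$ nodes and is independent of $F$. If $u\in U$ and $\sigma_v$ occurs for some $v$ at distance at least $R$, the set avoids $F$. This has probability at most $(1-\beta)^R$, so the averaged right-hand side is at most $e^\varepsilon n(1-\beta)^R$.

Thus $e^\varepsilon\ge\delta^2f(1-\beta)^{-R}/16$. ∎

## C Privacy guarantees: proofs of Section 5

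### C.1 Reduction to a dying random walk

Consider a random walk that dies before each step with probability $\rho$, and also dies on entering $F$. Its Green function is $g=\sum_{t\ge0}z^tQ^t$. Let $h(u,w)$ be the probability that it visits $w$ when started at $u$. By the Markov property, $g(u,w)=h(u,w)g(w,w)$. The next lemma is the reduction of [6, Appendix C].

**Lemma 9.** *For both protocols,*
$$e^{\varepsilon(F)}\le\max_{u,w\in U}\frac{g(w,w)}{g(u,w)}=\max_{u,w\in U}\frac1{h(u,w)}.$$

*Proof.* Call a round *safe* if it consists of a single message between two nodes of $U$, sent without branching (for Dandelion, sent in the anonymity phase). The first $t$ rounds are safe and bring the gossip from $u$ to $w$ with probability $z^tQ^t(u,w)$. Almost surely, some round is unsafe. The observation depends only on the execution from the first unsafe round onward. Hence
$$\mathbb P_u[\sigma]=\sum_{w\in U}g(u,w)\,\mathbb P_w[\sigma\text{ and the first round is unsafe}].$$
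Compare these sums term by term for two sources $v$ and $u$, using $g(v,w)\le g(w,w)$. ∎

### C.2 From survival to privacy

In this subsection, $\lambda$ is used only as a bound on the absolute values of the eigenvalues of $Q$ other than $\mu$. Assume $\mu>\lambda$. Then $\mu$ is simple and, by Perron–Frobenius, has a nonnegative eigenvector. Let $\Pi$ be the orthogonal projection on it, and set
$$\psi=\Pi\mathbf 1\ge0,\qquad N=\|\psi\|^2\in(0,n-f],\qquad s_t=Q^t\mathbf 1.$$
Note that $\Pi=\psi\psi^\top/N$ and $(1-\alpha_F)^t\le s_t\le1$.

**Lemma 10.** *For all $u,w\in U$,*
$$\Big|Q^t(u,w)-\mu^t\frac{\psi(u)\psi(w)}N\Big|\le\frac{\lambda^{t-2}}d\qquad(t\ge2), \tag{6}$$
$$\|\mathbf 1-\psi\|\le\frac{\sqrt{\alpha_Ff}}{1-\lambda}, \tag{7}$$
$$|s_t(u)-\mu^t\psi(u)|\le\frac{\lambda^{t-1}}{1-\lambda}\sqrt{\frac{\alpha_Ff}d}\qquad(t\ge1). \tag{8}$$

*Proof.* The symmetric matrix $W=(I-\Pi)Q$ satisfies
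$$Q^t=\mu^t\Pi+W^t\quad(t\ge1),\qquad\|W\|\le\lambda,\qquad\|We_u\|\le\|Qe_u\|\le d^{-1/2}.$$
Writing $W^t(u,w)=\langle We_u,W^{t-2}We_w\rangle$ gives (6).

From $(I-Q)\mathbf 1=r$ we get $(I-Q)(\mathbf 1-\psi)=(I-\Pi)r$. The vector $\mathbf 1-\psi$ is orthogonal to $\psi$, so $(1-\lambda)\|\mathbf 1-\psi\|\le\|r\|\le\sqrt{\alpha_Ff}$. This is (7).

Finally, $s_t(u)-\mu^t\psi(u)=\langle We_u,W^{t-1}(\mathbf 1-\psi)\rangle$, which gives (8). ∎

**Lemma 11.** *If $\mu\ge\lambda+\delta$ and $e^{-b}\le\psi\le e^b$ on $U$, then*
$$\varepsilon(F)\le\ln(q+1)+4b+\frac1{\delta d}+C(T+b)\ln\frac1{1-p}.$$

*Proof.* Let $D=N(1-z\mu)$. By (3),
$$D\le(n-f)\big(\rho+z(1-\mu)\big)\le q.$$

**(i) Diagonal entries.** We have $Q(w,w)=0$ and $1-\lambda\ge\delta$. Summing (6) gives $g(w,w)\le1+\frac1{\delta d}+e^{2b}/D$. Therefore
$$D\,g(w,w)\le q\Big(1+\frac1{\delta d}\Big)+e^{2b}\le(q+1)\,e^{2b+1/(\delta d)}.$$

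**(ii) All entries.** Let $\tau\ge2$ be the least integer with
$$\frac{\lambda^{\tau-2}}{\delta d}\le\frac{\mu^\tau e^{-2b}}n.$$
Since $\mu\ge\delta$, this inequality holds once $(\tau-2)\ln(\mu/\lambda)\ge\ln(n/d)+2b+3\ln(1/\delta)$. So (4) gives $\tau\le C(T+b)$. Drop the nonnegative terms of $g$ with $t<\tau$, and apply (6) to the others:
$$g(u,w)\ge\frac{(z\mu)^\tau e^{-2b}}D-\frac{z^\tau\lambda^{\tau-2}}{\delta d}\ge(z\mu)^\tau e^{-2b}\Big(\frac1D-\frac1N\Big)=\frac{(z\mu)^{\tau+1}e^{-2b}}D.$$

**(iii) Conclusion.** We have $\ln(1/\mu)\le(1-\mu)/\mu\le2\beta/\delta$. Hence $\ln\frac1{z\mu}\le\frac2\delta\ln\frac1{1-p}$. Divide the bound of (i) by that of (ii) and apply Lemma 9. ∎

**Lemma 12.** *Suppose that $\max\{\alpha_F,\beta\}\le a\le1-\lambda-\delta$. Then $\mu\ge1-a\ge\lambda+\delta$, and there is a positive integer $t\le CT$ such that*
$$(1-a/2)\,s_t(u)\le\psi(u)\le(1+a/2)\,\mu^{-t}\qquad\text{for all }u\in U.$$
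*If also $f\le ad$, one can take $t\le C$.*

*Proof.* The first claim follows from (3). We have $\sqrt{\alpha_Ff/d}\le aK$, with $K=\sqrt{n/d}$ in general and with $K=1$ if $f\le ad$. Let $t$ be the least positive integer with $K\lambda^{t-1}/\delta\le(1-a)^t/2$. This holds once $(1+\delta/\lambda)^{t-1}\ge2K/\delta^2$, so (4) gives the stated bounds on $t$. By (8),
$$|s_t(u)-\mu^t\psi(u)|\le\frac a2(1-a)^t\le\frac a2\,s_t(u).$$
The claim follows because $\mu\le1$ and $s_t\le1$. ∎

### C.3 Survival among random curious nodes

Write $P^t(u,F)=\sum_{x\in F}P^t(u,x)$. We say that $F$ is *$(A,\theta)$-spread* if
$$P^t(u,F)\le9\beta+A\theta^t\qquad\text{for all }u\in V\text{ and }t\ge2.$$

**Lemma 13.** *Suppose that $\alpha_F\le a\le1-\theta-\delta$ and that $F$ is $(Ka,\theta)$-spread, where $K$ depends only on $\delta$. Then $s_t(u)\ge e^{-C(a+\beta t)}$ for all $u\in U$ and $t\ge0$.*

*Proof.* Choose $k\ge1$, depending only on $\delta$, with $K(1-\delta)^k/\delta\le1/4$. Let $c=(1-a)^k$, so that $c\ge\max\{\delta^k,e^{-ka/\delta}\}$. Since $\theta\le(1-\delta)(1-a)$ and $1-\theta\ge\delta$, we have $\sum_{j>k}Ka\theta^j\le ac/4$. A union bound over the steps after the $k$-th gives, for every $t$,
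$$s_t(u)\ge s_k(u)-\sum_{k<j\le t}P^j(u,F)\ge c\Big(1-\frac a4-\frac{9\beta t}c\Big). \tag{9}$$
Let $L=c/(36\beta)$. There are three cases.

- If $t\le L$, apply $1-x\ge e^{-2x}$, valid on $[0,1/2]$, to (9). This gives $s_t(u)\ge c\,e^{-a/2-18\beta t/c}$.
- If $t>L\ge1$, cover the $t$ steps by at most $3t/L$ blocks of length $\lfloor L\rfloor$. By (9), each block is survived with probability at least $c/2$ from any node of $U$. So $s_t(u)\ge(c/2)^{108\beta t/c}$.
- If $L<1$, then $\beta>\delta^k/36$, and $s_t(u)\ge\delta^t\ge e^{-C\beta t}$.

Each of these bounds has the required form. ∎

**Lemma 14.** *Let $\lambda+\delta\le\theta<1$ and $J\ge1$. Let $a>\beta$ be a real number with $da\ln(a/\beta)\ge2\ln n$. Then a uniform $F$ is $(CJa,\theta)$-spread with probability at least $1-n^{-J}$.*

*Proof.* Fix $u$ and $t\ge2$, and let $y=\lambda^{t-2}$. Define $\xi(v)=\max\{P^t(u,v)-1/n,0\}$ and $\xi(F)=\sum_{v\in F}\xi(v)$. Then $P^t(u,F)\le\beta+\xi(F)$ and $\sum_v\xi(v)\le1$. By (2), $\xi\le y/d$.

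For $s\ge0$, Lemma 8(b) and the convexity of the exponential give
$$\mathbb E\,e^{s\xi(F)d/y}\le\Big(1+(e^s-1)\frac d{yn}\Big)^f\le\exp\Big(\frac{e^s\beta d}y\Big).$$
Set
$$x=e^2\beta+Jt\,ay\,\big(2+\ln(1/y)\big),\qquad\Lambda=\ln(x/\beta)-1\ge1.$$
Markov's inequality with $e^s=x/\beta$ gives $\mathbb P[\xi(F)\ge x]\le e^{-dx\Lambda/y}$. Since $x\ge ay$,
$$\ln(a/\beta)\le\ln(1/y)+1+\Lambda\le\Lambda\big(2+\ln(1/y)\big).$$
Hence $dx\Lambda/y\ge Jt\,da\ln(a/\beta)\ge2Jt\ln n$. The total failure probability over all $u$ and $t$ is at most $n\sum_{t\ge2}n^{-2Jt}\le n^{-J}$.

It remains to bound $\beta+x$. We have $1+e^2<9$. The quantity $ty(2+\ln(1/y))$ equals $4$ for $t=2$. For $t\ge3$ it is at most $t^2\lambda^{t-3}$, because $\lambda\ln(1/\lambda)\le1$. As $\lambda\le(1-\delta)\theta$ and $\theta\ge\delta$, it is at most $C\theta^t$ in both cases. ∎

### C.4 Proof of Theorem 4

**(i) Worst-case adversary.** Apply Lemma 12 with $a=\alpha=f/d$ and $t\le C$. Both $s_t$ and $\mu^t$ are at least $(1-\alpha)^t$, and $1-\alpha\ge\delta$. Hence $|\ln\psi|\le C\alpha$. Lemma 11 and $1/d\le\alpha$ give the stated bound.

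To replace $p$ by $\rho$, note that $\ln\frac1{1-\beta}\le\beta/\delta$ and that, since $\ln(1/\lambda)\ge\delta$,
$$\beta T\le\frac f{\delta n}\Big(1+\ln\frac nd\Big)\le\frac f{\delta d}. \tag{10}$$

**(ii) Average-case adversary.** Let $a=(1+\delta/2)\alpha$ and $\theta=\lambda+\delta/4$. Then $a\le1-\theta-\delta/4$, and we apply the lemmas with margin $\delta/4$.

The function $\mathrm{KL}(\cdot\|\beta)$ is convex and vanishes at $\beta$, so
$$da\ln(a/\beta)\ge d\,\mathrm{KL}(a\|\beta)\ge\frac{a-\beta}{\alpha-\beta}\,d\,\mathrm{KL}(\alpha\|\beta)\ge(2+\delta)\ln n.$$
By Lemma 8(a), $\alpha_F\le a$ except with probability $n^{-1-\delta}$. Choose $J$, depending only on $\delta$, with $2^{-\delta}+2^{1-J}\le1$. By Lemma 14, $F$ is $(Ca,\theta)$-spread except with probability $n^{-J}$. These two probabilities add up to at most $1/n$.

When both properties hold, Lemmas 12 and 13 and the bound $\ln(1/\mu)\le C\beta$ give $|\ln\psi|\le b$, where $b=C(\alpha+\beta T)\le CT$. Lemma 11 concludes the proof, since $1/d\le\alpha_F\le2\alpha$ and $\beta\le\ln\frac1{1-p}$. ∎

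### C.5 Proof of Theorem 5

Suppose that $u$ and $x$ are at distance $\ell$ in $G[U]$. Following a shortest path gives
$$h(u,x)\ge(\delta/d)^\ell\qquad\text{and, if }\mu>\lambda,\qquad\psi(u)\ge(Q^\ell\psi)(u)\ge d^{-\ell}\psi(x). \tag{11}$$
Whenever Theorem 4 or Lemma 11 is applied below, $1-p\ge1/C$. Thus $\ln\frac1{1-p}\le Cp$, and likewise $\ln\frac1{1-\rho}\le C\rho$.

**(i) Assertion (a).** If $f\le\delta d/2$, apply Theorem 4 with margin $\delta/2$. Otherwise $\ln(d/\delta)\le C\ln(2f)$ and $f/(d-f)\ge\delta/2$.

The graph $G[U]$ is connected and has minimum degree at least $d-f\ge1$. We use the classical fact that, along a shortest path, the closed neighborhoods of every third node are disjoint. So the closed neighborhoods of $j$ consecutive nodes of a shortest path in $G[U]$ cover at least $j(d-f)/3$ nodes of $U$.

If $\beta>\delta^2/8$, the diameter of $G[U]$ is therefore at most $3n/(d-f)\le Cf/(d-f)$. Lemma 9 and (11) give the claim.

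If $\beta\le\delta^2/8$, then $\mu\ge1-2\beta\ge\lambda+\delta/2$. By (7), we have $\psi\le1+\sqrt f/\delta$, and the set $Z=\{u\in U:\psi(u)<1/2\}$ has size at most $4f/\delta^2\le n/2<|U|$. Take a shortest path $x_0,\dots,x_\ell$ in $G[U]$ from a given node of $Z$ to $U\setminus Z$. The closed neighborhoods in $G[U]$ of $x_0,\dots,x_{\ell-2}$ lie in $Z$. Hence
$$\ell\le1+\frac{3|Z|}{d-f}\le\frac{Cf}{d-f}.$$
By (11), $|\ln\psi|\le Cf\ln(2f)/(d-f)$ on $U$. Lemma 11 and (10) give the claim.

**(ii) Assertion (b).** If $n\le C$, the claim follows from Lemma 9 and (11). So let $n$ be large. Then $\mu\ge1-2\beta\ge\lambda+\delta/2$.

Apply Lemma 14 with margin $\delta/2$, $a=2/\delta$, $\theta=1-\delta/2$ and $J=3$. Except with probability $n^{-3}$, the set $F$ is $(A,\theta)$-spread for a constant $A$. Choose a constant $k\ge1$ with $A\theta^k/(1-\theta)\le1/4$. Let $K=\lceil5/\delta\rceil$ and $\ell=Kd^{k+1}$.

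A ball of radius $j$ has at most $d^{j+1}$ nodes. So the probability that some ball of radius $\ell+k$ contains at least $K$ curious nodes is at most $n(d^{\ell+k+1}\beta)^K\le Cn^{-4}$. The two failure probabilities add up to at most $n^{-2}$. Assume that neither failure occurs and that $G[U]$ is connected.

Fix $u\in U$. At least $\ell+1$ nodes are within distance $\ell$ of $u$ in $G[U]$. At most $Kd^{k+1}=\ell$ of them are within distance $k$ of $F$. So one of them, say $x$, has $P^j(x,F)=0$ for all $j\le k$. A union bound then gives $s_t(x)\ge3/4-9\beta t$.

Take $t=\lceil2\ln n/\delta\rceil$. Both $\beta t$ and the right-hand side of (8) tend to $0$ as $n\to\infty$, and so $\mu^t\to1$. For large $n$, we get $\psi(x)\ge1/2$, and $\psi\le2$ on $U$. By (11), $\psi(u)\ge d^{-\ell}/2$. Hence Lemma 11 applies with $b\le C$.

**(iii) Assertion (c).** If $\beta\le\delta/4$, then $\alpha=\delta/2$ is admissible by Lemma 8(a), and Theorem 4 applies with margin $\delta/2$.

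Otherwise let $\eta=\delta^2/4$ and $a=\beta+\eta$. By Lemma 8(a), $\alpha_F\le a$ except with probability $ne^{-2\eta^2d}$.

We next show that deleting $F$ shrinks the nontrivial spectrum. Let $M$ be obtained from $B$ by replacing each eigenvalue $x$ with $\max\{|x|-\eta,0\}$. Then $\|M\|\le\lambda$ and, in the semidefinite order,
$$\pm B\preceq M+\eta I,\qquad 0\preceq M\preceq B^2/\eta.$$
In particular, $M(v,v)\le1/(\eta d)$ for all $v$. The matrix $M[U]$ has the same norm as
$$\sum_{v\in U}M^{1/2}e_ve_v^\top M^{1/2}.$$
This sum has expectation $(1-\beta)M$, and its terms have norm $M(v,v)$. By Lemma 8(c), except with probability $ne^{-\eta^3d/3}$,
$$\|B[U]\|\le\lambda_*:=\min\{\lambda,\ (1-\beta)\lambda+2\eta\}.$$
For $d\ge C\ln n$, the two failure probabilities add up to at most $1/n$.

Now $1-a-\lambda_*\ge(1-\beta)(1-\lambda)-3\eta\ge\eta$. So Appendix C.2 applies with $\lambda_*$ in place of $\lambda$ and with margin $\eta$. This replacement does not increase $T$. As $s_t$ and $\mu^t$ are at least $\eta^t$, Lemma 12 gives $|\ln\psi|\le CT$. Lemma 11 then gives $\varepsilon(F)\le\ln(q+1)+CT$. This suffices because $p\ge\beta>\delta/4$. ∎

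**Remark 15.** *The middle term of (a).* Let $d\ge8$ be a multiple of $4$. Let $U$ carry a cycle of length $d/2$. Let $F$ carry the $(d/4)$-th power of a cycle on $f=d-2$ nodes, which is $(d/2)$-regular and $(d/2)$-connected. Join every node of $U$ to every node of $F$.

This graph is $d$-regular. Its nontrivial adjacency eigenvalues are $2-d/2$ and eigenvalues of the two parts, so it is a $(d,1/2)$-expander. A disconnecting set must contain one part and disconnect the other, so $\kappa(G)=d>f$.

For the random walk, a node $v\in U$ is the first observed sender with probability at least $1-2/d$ when it is the source. The probability is at most $(2/d)^{d/4}$ when the source is the antipode of $v$ on the cycle. Hence $\varepsilon(F)=\Omega(f\ln f)$, which matches (a).

*The range of $f$ in (b).* A given node is non-curious and has only curious neighbors with probability $\frac{n-f}n\prod_{i=0}^{d-1}\frac{f-i}{n-1-i}$. For fixed $d$, large $n$ and $n^{1-1/(2d)}<f\le n-2$, this exceeds $1/n$. In that range no protocol has finite $\varepsilon$ against an average-case adversary.

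## D Trade-off: proof of Theorem 6

Again it suffices to treat the average-case adversary and large $n$. If $\rho\le4\beta$, then $p\le5\beta$, and Theorem 2 gives the claim. So assume $\rho>4\beta$. Then $\beta<1/4$, $p\le2\rho$ and $\rho n\ge8$. It is enough to show that
$$e^\varepsilon\ge\rho n\,e^{\rho R/C}/C. \tag{12}$$

### D.1 Dandelion

We repeat Appendix B, adding to $\sigma_v$ the requirement that the first observed round is in the anonymity phase. Let $y_v$ be a uniform neighbor of $v$. Then $\mathbb P_v[\sigma_v]\ge z\,\mathbb P[y_v\in F]$, so (5) holds with a factor $z$ on the left. The averaged left-hand side is at least $z\delta^2nf/16$.

Suppose that the source is $u$ and that $\sigma_v$ occurs for some $v$ at distance at least $R$. Then, for some $t\ge R$, the first $t+1$ rounds are in the anonymity phase and the last of them sends the gossip into $F$. Averaged over $F$, this has probability at most $\sum_{t\ge R}z^{t+1}\beta=\beta z^{R+1}/\rho$. Summing over $u$ gives $e^\varepsilon\ge\delta^2\rho n\,z^{-R}/16$, which implies (12). ∎

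### D.2 Cobra walks

**(i) The test.** We use a variant of the event in [6, Appendix D]. A uniform $F$ contains an edge with probability at least $d/(n-1)>1/n$. So we can fix a set $F$ that contains an edge and has $\varepsilon(F)\le\varepsilon$. Since $G$ is connected, there is a path $v,w_1,w_2$ with $v\in U$ and $w_1,w_2\in F$.

Let $\sigma_k$ be the event that each of the first $k$ observed rounds shows exactly one message, and that these messages are $v\to w_1$, $w_1\to w_2$, $w_2\to w_1$, and so on. Let $X_t$ be the active set after $t$ rounds. For $Y\subseteq U$, let $\chi_k(Y)$ be the probability that a cobra walk with active set $Y$ avoids $F$ for $k$ rounds, with $\chi_k(\emptyset)=1$. Nodes act independently, so
$$\mathbb P_u[\sigma_k]=(z/d)^k\sum_{t\ge0}\mathbb E_u\Big[\mathbb 1\{X_0,\dots,X_t\subseteq U,\ v\in X_t\}\ \chi_k(X_t\setminus\{v\})\Big].$$

A cobra walk contains a random walk. Hence the $t$-th term is at most $s_t(u)$, which is summable, and $\chi_k(Y)\to0$ for $Y\ne\emptyset$. By dominated convergence, $(d/z)^k\,\mathbb P_u[\sigma_k]$ tends to
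$$\Gamma(u)=\sum_{t\ge0}\mathbb P_u\big[X_0,\dots,X_t\subseteq U,\ X_t=\{v\}\big].$$
Since $\mathbb P_v[\sigma_k]\ge(z/d)^k$, privacy gives $\Gamma(u)\ge e^{-\varepsilon}$ for every $u\in U$.

**(ii) Duality.** Let $H_0=\{v\}$. At each step, every node samples one or two neighbors as in the cobra walk. Let $H_{t+1}$ consist of the nodes of $U$ whose samples all lie in $H_t$. Reading the samples in reverse order of time, as in [4], shows that the $t$-th term of $\Gamma(u)$ equals $\mathbb P[u\in H_t]$.

At least $n/2-f\ge n/4$ nodes of $U$ are at distance at least $R$ from $v$. For these nodes, the terms with $t<R$ vanish. Thus
$$\frac n4\,e^{-\varepsilon}\le\sum_{t\ge R}\mathbb E|H_t|. \tag{13}$$

**(iii) A supermartingale.** Let $\gamma=\delta\rho/4$. Condition on $H_t=H$, where $m=|H|\le n/2$. Then $|H_{t+1}|$ is a sum of independent indicators, with mean at most
$$\sum_{x\in V}\big(zP(x,H)+\rho P(x,H)^2\big)\le zm+\rho m\Big(\lambda^2+(1-\lambda^2)\frac mn\Big)\le(1-2\gamma)m.$$
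Let $\Phi(m)=e^{\gamma m}-1$. We have $(e^\gamma-1)(1-2\gamma)\le\gamma(1+\gamma)(1-2\gamma)\le\gamma(1-\gamma)$. By this and the convexity of $\Phi$,
$$\mathbb E\big[\Phi(|H_{t+1}|)\mid H_t=H\big]\le e^{\gamma(1-\gamma)m}-1\le(1-\gamma)\Phi(m).$$

Let $\tau$ be the first time that $|H_t|>n/2$. Then $(1-\gamma)^{-(t\wedge\tau)}\Phi(|H_{t\wedge\tau}|)$ is a nonnegative supermartingale. Since $\Phi(m)\ge m\Phi(1)$ for integers $m\ge0$, we obtain
$$\mathbb E\big[|H_t|\,\mathbb 1\{t<\tau\}\big]\le(1-\gamma)^t.$$
Optional stopping gives
$$\mathbb P[\tau<\infty]\le\frac{\Phi(1)}{\Phi(n/2)}\le\frac{2\gamma}{(\gamma n/2)^3/6}=\frac{96}{\gamma^2n^3}.$$

**(iv) Conclusion.** Condition on the process up to a finite time $\tau$. A node $u$ can belong to $H_{\tau+j}$ only if the random walk that follows first samples backward from $u$ stays in $U$ for $j$ steps. So the conditional mean of $|H_{\tau+j}|$ is at most $\mathbf 1^\top Q^j\mathbf 1\le n\mu^j$. By (3), these bounds sum to at most $n/(\delta\beta)\le n^2/\delta$. Therefore
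$$\sum_{t\ge R}\mathbb E|H_t|\le\frac{e^{-\gamma R}}\gamma+\frac{96}{\delta\gamma^2n}.$$

By (2), $R\le\operatorname{diam}G\le2\ln n/\delta$. Hence
$$e^{\gamma R}\le n^\rho\le1+\rho n\le8\gamma n/\delta.$$
The second term above is thus at most $Ce^{-\gamma R}/\gamma$. Substituting in (13) gives $e^\varepsilon\ge\gamma n\,e^{\gamma R}/C$, which is (12). ∎
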